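# The generalized Newton method for quasilinear elliptic inclusions with $C^{1,1}$ data has worst-case order 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the generalized Newton method for the Dirichlet problem for $-\operatorname{div}a(x,\nabla u)+\beta(u-\psi)\ni f$ in a smooth bounded domain of $\mathbb R^N$, $N\ge2$. Here $a$ has a locally Lipschitz derivative and $\beta$ is a maximal monotone graph in $\mathbb R$. The center-Lipschitz conditions of the Hilbert space theory generally fail for this problem. We prove a semi-local convergence theorem for a starting point, obstacle and boundary data in $W^{2,p}$ and $f\in L^p$, $p>N$. It assumes ellipticity at the starting point and a short first step, and its constants depend on $\beta$ only through a bound at the boundary. The order of convergence is at least $(3p-2N)/(2p-N)$, and at least $3/2$ for $p=\infty$. These exponents cannot be improved. In particular, in every dimension $N\ge 2$ there is a minimal surface problem with a $C^{1,1}$ obstacle for which Newton sequences starting arbitrarily near the solution have order exactly $3/2$.

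**Keywords.** Generalized Newton method; Maximal monotone operator; Obstacle problem; Semi-local convergence; Order of convergence.

**Mathematics Subject Classification.** 49M15, 49J40, 35J87.

## 1. Introduction

Let $T$ be a maximal monotone operator on a Hilbert space $H$, and let $F$ be single valued. The generalized equation
$$0\in F(u)+T(u) \tag{1.1}$$
can be solved by linearizing $F$ alone. This gives the generalized Newton method
$$0\in F(u_n)+F'(u_n)(u_{n+1}-u_n)+T(u_{n+1}),\qquad n=0,1,2,\dots \tag{1.2}$$
Its quadratic convergence for Lipschitz $F'$ goes back to Josephy [10], Robinson [16] and Uko [18]. Majorant conditions were used in [17, 19], and further Kantorovich-type theorems are in [6]. Argyros, George and Erappa [2] introduced center-Lipschitz conditions into this analysis, with the aim of reaching problems whose derivative is not Lipschitz.

A basic instance of (1.1) is the quasilinear elliptic inclusion
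$$-\operatorname{div}a(x,\nabla u)+\beta(u-\psi)\ni f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega, \tag{1.3}$$
where $\beta$ is a maximal monotone graph in $\mathbb R$. It includes obstacle problems, dead core problems and implicit time steps of Stefan-type problems. The natural space is $H=H_0^1(\Omega)$, and there even the conditions of [2] fail. Indeed, write $a'=D_\xi a$ and $\widehat A=\frac12(A+A^T)$. Rapidly oscillating test functions show that the operator norm of $F'(u)-F'(u_0)$ is at least $\|\widehat{a'}(\nabla u)-\widehat{a'}(\nabla u_0)\|_\infty$. A gradient can be changed by any prescribed vector on a small ball at an arbitrarily small cost in $H_0^1$. So $F'$ is discontinuous at $u_0$ unless $\widehat{a'}$ is independent of the gradient.

When $T=0$, one avoids this difficulty by working in Hölder or $W^{2,p}$ spaces. The examples below show that for $T\neq0$ no change of norm can recover quadratic convergence in general. We determine the order that replaces it. Under hypotheses (H1)–(H3) of Section 2, we prove the following.

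- If the problem is elliptic at $u_0\in W^{2,p}$ and the first step is short in $H^1_0$, then (1.2) converges with order at least $q(p)=(3p-2N)/(2p-N)$. For $W^{2,\infty}$ data the order is at least $3/2$. Neither strict complementarity nor regularity of a free boundary is needed (Theorem 3.1).
- The exponent $q(p)$ is optimal for every $p>N$. The order $3/2$ occurs for an obstacle problem with constant data and flux $(1+|\xi|)\xi$ (Theorem 4.1).
- The order $3/2$ also occurs for the minimal surface operator, whose flux is analytic, with an affine solution and a $C^{1,1}$ obstacle (Theorem 4.3).

The closest results known to us have different hypotheses or concern different iterations. Superlinear convergence of proximal Newton methods is proved in [15] under semismoothness in the Hilbert norm itself, and in [12] for continuously differentiable operators at degenerate solutions. The function space methods of [1, 5] linearize the solution map of an obstacle problem. The Newton methods of [7, 11] are analyzed after discretization. We know of no earlier determination of the order of (1.2) for (1.3).

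Two of our tools are classical. The $L^p$ bound for the multiplier is due to Brezis, Stampacchia and Strauss [3, 4]. The idea of interpolating between a low norm and a high norm along a Newton iteration is Moser's [13].

Section 2 contains the linear estimates. Semi-local convergence is proved in Section 3, and the exactness of the order in Section 4.

## 2. Preliminaries

We write $\|\cdot\|_p$ and $\|\cdot\|_{k,p}$ for the norms of $L^p(\Omega)$ and $W^{k,p}(\Omega)$, and we suppress the argument $x$ of $a$. Our standing hypotheses are these.

**(H1)** $\Omega\subset\mathbb R^N$, $N\ge2$, is a smooth bounded domain, $a\in C^1(\overline\Omega\times\mathbb R^N;\mathbb R^N)$, and $a'$ is locally Lipschitz on $\overline\Omega\times\mathbb R^N$.

**(H2)** $N<p<\infty$, $g,\psi\in W^{2,p}$ and $f\in L^p$.

**(H3)** $\beta$ is a maximal monotone graph in $\mathbb R$, and for some $m\ge0$ the set $\beta(g(x)-\psi(x))$ meets $[-m,m]$ for every $x\in\partial\Omega$.

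For the obstacle problem, $\beta$ is the normal cone map of $[0,\infty)$. Then (H3) holds with $m=0$ whenever $\psi\le g$ on $\partial\Omega$.

A *solution* of (1.3) is a function $u\in W^{2,p}$, equal to $g$ on $\partial\Omega$, for which $\lambda=f+\operatorname{div}a(\nabla u)$ belongs to $\beta(u-\psi)$ almost everywhere. With $A_n=a'(\nabla u_n)$, the method reads
$$-\operatorname{div}\big(a(\nabla u_n)+A_n\nabla(u_{n+1}-u_n)\big)+\lambda_{n+1}=f,\qquad \lambda_{n+1}\in\beta(u_{n+1}-\psi), \tag{2.1}$$
with $u_{n+1}=g$ on $\partial\Omega$. This is (1.2) when $T$ is the subdifferential on $g+H^1_0$ of $\int j(u-\psi)$, where $\partial j=\beta$. If $\widehat{A_n}$ is uniformly positive definite, (1.2) has at most one solution, so the two formulations agree.

Put
$$\alpha=1-\frac Np,\qquad \theta=\frac{\alpha}{1+\alpha},\qquad q(p)=1+\theta=\frac{3p-2N}{2p-N}.$$
Errors will be measured in the Morrey norm
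$$\|v\|_*^2=\sup_{x\in\overline\Omega,\ r>0}r^{2-N}\int_{\Omega\cap B(x,r)}|\nabla v|^2 .$$
We have $c\|\nabla v\|_2\le\|v\|_*\le C\|\nabla v\|_\infty$. For $N=2$, the norm $\|\cdot\|_*$ is the Hilbert norm $\|\nabla \cdot\|_2$.

**Definition 2.1.** A sequence $e_n\to0$ has *order* $q>1$ in a given norm if $(\log(1/\|e_n\|))^{1/n}\to q$. This is the R-order of [14].

**Lemma 2.2.** *Let $v\in W^{2,p}$. There is $\vartheta=\vartheta(N,p)>0$ such that*
$$\|\nabla v\|_\infty\le C\min\{\|v\|_*,\|v\|_\infty\}^{\theta}\|v\|_{2,p}^{1-\theta},\qquad \|\nabla v\|_\infty\le C\|v\|_1^{\vartheta}\|v\|_{2,p}^{1-\vartheta}. \tag{2.2}$$
*Moreover, for $x\in\overline\Omega$ and $R>0$,*
$$\int_{\Omega\setminus B(x,R)}\frac{|\nabla v(y)|^2}{|x-y|^{N-1}}\,dy\le \frac{C\|v\|_*^2}{R},\qquad P(v):=\sup_x\int_\Omega\frac{|\nabla v(y)|^2}{|x-y|^{N-1}}\,dy\le C\|\nabla v\|_\infty\|v\|_*. \tag{2.3}$$

*Proof.* Since $W^{1,p}\subset C^\alpha$, comparison of $\nabla v(x)$ with its mean over $\Omega\cap B(x,r)$ gives
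$$|\nabla v(x)|\le C\big(r^{-1}\|v\|_*+r^\alpha\|v\|_{2,p}\big),\qquad 0<r\le\operatorname{diam}\Omega.$$
Take $r^{1+\alpha}$ to be a small multiple of $\|v\|_*/\|v\|_{2,p}$. The other bounds in (2.2) are Gagliardo–Nirenberg inequalities.

Summation over dyadic annuli gives the first bound in (2.3). The ball $B(x,R)$ contributes at most $CR\|\nabla v\|_\infty^2$ to $P(v)$, and $R=\|v\|_*/\|\nabla v\|_\infty$ gives the second bound. □

By (2.2), a bounded sequence in $W^{2,p}\cap H^1_0$ has the same order in all norms between those of $L^1$ and $C^1$.

In the next two lemmas, $A$ is a matrix field with $\widehat A\ge\nu I$ and $\|A\|_{C^{\alpha_0}}\le\Lambda$, where $\nu,\alpha_0>0$. We write $Lu=-\operatorname{div}(A\nabla u)$.

**Lemma 2.3.** *Let $A\in W^{1,p}$ and $h\in L^p$. There is a unique pair $(u,\lambda)\in W^{2,p}\times L^p$ with $Lu+\lambda=h$, $\lambda\in\beta(u-\psi)$, and $u=g$ on $\partial\Omega$. It satisfies*
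$$\|u\|_{2,p}+\|\lambda\|_p\le C\big(1+\|h\|_p+\|A\|_{1,p}(1+\|\nabla u\|_\infty)\big), \tag{2.4}$$
$$\|u\|_{2,p}+\|\lambda\|_p\le C'(1+\|h\|_p). \tag{2.5}$$
*Here $C$ depends only on $\Omega,p,\nu,\alpha_0,\Lambda,m$ and bounds for $\|g\|_{2,p}$ and $\|\psi\|_{2,p}$. The constant $C'$ depends also on a bound for $\|A\|_{1,p}$.*

*Proof.* Apply the Calderón–Zygmund estimate [8, Theorems 9.11 and 9.13] to $\sum A_{ij}\partial_{ij}$. For $u\in W^{2,p}$ with boundary values $g$, it gives
$$\|u\|_{2,p}\le C\big(\|Lu\|_p+\|A\|_{1,p}\|\nabla u\|_\infty+\|g\|_{2,p}\big). \tag{2.6}$$
Now use $\|\nabla u\|_\infty\le\varepsilon\|u\|_{2,p}+C_\varepsilon\|u\|_{1,2}$ and the energy estimate. We obtain $\|u\|_{2,p}\le C'(\|Lu\|_p+\|g\|_{2,p})$. By the method of continuity, the Dirichlet problem for $L$ is solvable in $W^{2,p}$.

Let $\beta_\varepsilon$ be the Yosida approximation of $\beta$. The strongly monotone problem $Lu_\varepsilon+\beta_\varepsilon(u_\varepsilon-\psi)=h$ has a solution in $g+H_0^1$. Put $v=u_\varepsilon-\psi$, $\lambda_\varepsilon=\beta_\varepsilon(v)$ and $\mu_k=\min\{(|\lambda_\varepsilon|-m)_+,k\}$.

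The function $\mu_k^{p-1}\operatorname{sgn}\lambda_\varepsilon$ is a nondecreasing Lipschitz function of $v$, and it vanishes on $\partial\Omega$ by (H3). Testing $Lv+\lambda_\varepsilon=h-L\psi$ with it gives
$$\|\mu_k\|_p^p\le\|h-L\psi\|_p\|\mu_k\|_p^{p-1}.$$
Letting $k\to\infty$, we get $\|\lambda_\varepsilon\|_p\le C(1+\|h\|_p+\|A\|_{1,p})$. Hence $(u_\varepsilon,\lambda_\varepsilon)$ satisfies (2.4) and (2.5).

Along a subsequence, $u_\varepsilon\to u$ in $C^1$ and $\lambda_\varepsilon\rightharpoonup\lambda$ in $L^p$. Since $\lambda_\varepsilon\in\beta(u_\varepsilon-\psi-\varepsilon\lambda_\varepsilon)$, maximal monotonicity gives $\lambda\in\beta(u-\psi)$. Uniqueness follows from monotonicity. □

The next estimate replaces the Lipschitz condition on $F'$. It uses only the sign of $\mu e$, which is why it is uniform in $\beta$.

**Lemma 2.4.** *Let $e\in H_0^1$ and $\mu\in L^2$ satisfy $Le+\mu=\operatorname{div}G$ and $\mu e\ge0$. Suppose that $|G|\le k|\nabla v|^2$ for some $v\in W^{2,p}$. Then*
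$$\|e\|_*\le Ck\|\nabla v\|_\infty\|v\|_*,$$
*where $C$ depends only on $\Omega,\nu,\alpha_0,\Lambda$.*

*Proof.* For $N=2$, test with $e$ to get $\nu\|\nabla e\|_2\le\|G\|_2\le k\|\nabla v\|_\infty\|v\|_*$.

Let $N\ge3$, and let $w\in H^1_0$ solve $Lw=\operatorname{div}G$. For Hölder continuous coefficients in a smooth domain, the Green function satisfies $|\nabla_y\Gamma(x,y)|\le C|x-y|^{1-N}$ [9, Theorem 3.3]. By (2.3),
$$\|w\|_\infty\le b:=Ck\|\nabla v\|_\infty\|v\|_*.$$
Test $L(e-w)+\mu=0$ with $(e-w-b)_+$. Where this function is positive, $e>0$ and hence $\mu\ge0$. So it vanishes. The symmetric argument then gives $\|e\|_\infty\le2b$.

Finally, let $\zeta$ be a cutoff function with $\zeta=1$ on $B(x,r)$, support in $B(x,2r)$, and $|\nabla\zeta|\le2/r$. Testing the equation for $e$ with $\zeta^2e$ gives
$$\int\zeta^2|\nabla e|^2\le C\int|\nabla\zeta|^2e^2+C\int\zeta^2|G|^2\le Cb^2r^{N-2}. \qquad □$$

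## 3. Semi-local convergence

**Theorem 3.1.** *Assume (H1)–(H3). Let $u_0\in W^{2,p}$ equal $g$ on $\partial\Omega$. Suppose that*
$$\widehat{a'}(\nabla u_0)\ge2\nu I\ \text{ on }\overline\Omega,\qquad \|u_0\|_{2,p}+\|g\|_{2,p}+\|\psi\|_{2,p}+\|f\|_p+m\le M_0,$$
*where $\nu>0$. Then $u_1$ is well defined. There are positive constants $\eta,\delta,K,M$, depending only on $\Omega,a,p,\nu,M_0$, such that the condition*
$$\|\nabla(u_1-u_0)\|_2\le\eta \tag{3.1}$$
*implies the following.*

*(a) The sequence (2.1) is well defined and satisfies*
$$\|u_n\|_{2,p}\le M,\qquad \|\nabla(u_n-u_0)\|_\infty\le\delta. \tag{3.2}$$
*It converges in $C^1(\overline\Omega)$ to a solution $u^*$ of (1.3).*

*(b) Define $s_0=0$, $s_1=\|u_1-u_0\|_*$ and $s_{n+1}=s_n+K(s_n-s_{n-1})^{q(p)}$. Then $s_n$ converges to some $s^*\le2s_1$, and $\|u_n-u^*\|_*\le s^*-s_n$. The errors $e_n=u_n-u^*$ satisfy*
$$\|e_{n+1}\|_*\le K\|\nabla e_n\|_\infty\|e_n\|_*,\qquad \|e_{n+1}\|_*\le K\|e_n\|_*^{q(p)}. \tag{3.3}$$

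*(c) Suppose also that $u_0,g,\psi\in W^{2,\infty}$ and $f\in L^\infty$. Then for every $q\in(1,3/2)$ there is $K_q$ such that*
$$\|e_{n+1}\|_*\le K_q\|e_n\|_*^q\quad\text{for all }n.$$
*The constant $K_q$ depends on $\beta$ only through $m$.*

*Proof.* Choose $\delta_0\in(0,1]$ such that $\widehat{a'}(x,\xi)\ge\nu I$ whenever $|\xi-\nabla u_0(x)|\le\delta_0$. On the bounded set of such $(x,\xi)$, the bounds and Lipschitz constants of $a$ and $a'$ are controlled by $a$ and $M_0$. Write $d_n=u_{n+1}-u_n$.

*Step 1: one iteration.* Suppose that $\|\nabla(u_n-u_0)\|_\infty\le\delta_0$. Equation (2.1) is the problem of Lemma 2.3 with
$$A=A_n,\qquad h=f+\operatorname{div}\big(a(\nabla u_n)-A_n\nabla u_n\big).$$
So $u_{n+1}$ exists. By (2.5), $\|u_{n+1}\|_{2,p}+\|\lambda_{n+1}\|_p$ is bounded in terms of $\|u_n\|_{2,p}$.

*Step 2: the high norm.* Let $j\le n$, and suppose that $\nabla u_j$, $\nabla u_n$ and $\nabla u_{n+1}$ are within $\delta_0$ of $\nabla u_0$. Put
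$$\varepsilon=\max_{i=n,n+1}\|\nabla(u_i-u_j)\|_\infty.$$
Rewrite (2.1) as
$$-\operatorname{div}(A_j\nabla u_{n+1})+\lambda_{n+1}=f+\operatorname{div}Y,\qquad Y=a(\nabla u_n)+A_n\nabla d_n-A_j\nabla u_{n+1}.$$
Differentiation gives
$$\partial_iY=a_{x_i}(\nabla u_n)+(A_n-A_j)\partial_i\nabla u_{n+1}+(\partial_iA_n)\nabla d_n-(\partial_iA_j)\nabla u_{n+1}.$$
Therefore
$$|\nabla Y|\le C\big(1+|D^2u_j|+\varepsilon|D^2u_n|+\varepsilon|D^2u_{n+1}|\big).$$
Let $\bar p\ge p$ be a finite exponent for which (H2) holds and these iterates lie in $W^{2,\bar p}$. Applying (2.4) with exponent $\bar p$ and $A=A_j$, we get
$$\|u_{n+1}\|_{2,\bar p}\le C_1\big(1+\|u_j\|_{2,\bar p}+\varepsilon\|u_n\|_{2,\bar p}+\varepsilon\|u_{n+1}\|_{2,\bar p}\big). \tag{3.4}$$
The constant $C_1\ge1$ depends on $\bar p$ and the data. It depends on the iterates only through a bound for $\|u_j\|_{2,p}$, which controls $\|A_j\|_{C^\alpha}$.

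Take $C_1$ for $j=0$ and $\bar p=p$, and set
$$M=2C_1(1+M_0),\qquad \delta=\min\{\delta_0,1/(4C_1)\}.$$
By (3.4), if $u_n$ satisfies (3.2) and $\|\nabla(u_{n+1}-u_0)\|_\infty\le\delta$, then $\|u_{n+1}\|_{2,p}\le M$.

*Step 3: induction.* Suppose that $u_0,\dots,u_n$ satisfy (3.2). By Step 1, $u_{n+1}$ exists, and $d_0,\dots,d_n$ are bounded in $W^{2,p}$ independently of $n$. For $1\le i\le n$, subtracting consecutive equations (2.1) gives
$$-\operatorname{div}(A_i\nabla d_i)+(\lambda_{i+1}-\lambda_i)=\operatorname{div}\big(a(\nabla u_i)-a(\nabla u_{i-1})-A_{i-1}\nabla d_{i-1}\big).$$
The field on the right is bounded by $C|\nabla d_{i-1}|^2$. Also $(\lambda_{i+1}-\lambda_i)d_i\ge0$, since $\beta$ is monotone. Lemma 2.4 and (2.2) give a constant $K$, independent of $n$, such that
$$\|d_i\|_*\le K\|d_{i-1}\|_*^{1+\theta}\quad(1\le i\le n),\qquad \|\nabla d_i\|_\infty\le K\|d_i\|_*^\theta\quad(0\le i\le n).$$
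We fix $K$ large enough to serve in Step 4 as well.

By (2.2), Poincaré's inequality and (3.1), we have $s_1\le C\eta^\vartheta$. Choose $\eta$ so small that
$$Ks_1^\theta\le\min\{1/2,\ (1-2^{-\theta})\delta\}.$$
Then $\|d_i\|_*\le s_{i+1}-s_i\le2^{-i}s_1$, and so $\sum_{i\le n}\|\nabla d_i\|_\infty\le\delta$. By Step 2, $u_{n+1}$ satisfies (3.2). This completes the induction.

*Step 4: the limit.* The sequence $u_n$ is Cauchy in $C^1$ and bounded in $W^{2,p}$, and $\lambda_n$ is bounded in $L^p$. Passing to the limit in (2.1), as in Lemma 2.3, gives a solution $u^*$ with multiplier $\lambda^*$. Summing the bounds for $d_i$ gives $\|u_n-u^*\|_*\le s^*-s_n$. Finally,
$$-\operatorname{div}(A_n\nabla e_{n+1})+(\lambda_{n+1}-\lambda^*)=\operatorname{div}\big(a(\nabla u_n)-a(\nabla u^*)-A_n\nabla e_n\big). \tag{3.5}$$
Lemma 2.4 and (2.2) now give (3.3). This proves (a) and (b).

*Step 5: proof of (c).* Fix a finite $\bar p>p$. Step 1 with exponent $\bar p$ shows that every iterate lies in $W^{2,\bar p}$. By (3.2), the constant $C_1$ for this exponent can be chosen independently of $j$.

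Step 3 gives $\|\nabla(u_n-u_j)\|_\infty\le2^{-j\theta}\delta$ for $n\ge j$. Fix $j$ with $2^{-j\theta}\delta\le1/(4C_1)$. Then (3.4) yields
$$\|u_{n+1}\|_{2,\bar p}\le\tfrac43C_1(1+\|u_j\|_{2,\bar p})+\tfrac13\|u_n\|_{2,\bar p},\qquad n\ge j.$$
Thus $e_n$ is bounded in $W^{2,\bar p}$. The first bound in (3.3), together with (2.2) for $\bar p$, gives $\|e_{n+1}\|_*\le C\|e_n\|_*^{q(\bar p)}$. Since $q(\bar p)\to3/2$ as $\bar p\to\infty$, (c) follows. □

Uniqueness and local convergence are consequences of the same estimates.

**Proposition 3.2.** *(a) In Theorem 3.1, $u^*$ is the only solution with $\|\nabla(u-u_0)\|_\infty\le\delta$.*

*(b) Assume (H1)–(H3), and let $u^*$ be any solution for which $\widehat{a'}(\nabla u^*)$ is positive definite on $\overline\Omega$. For every $M_1$ there is $\varepsilon>0$ with the following property. Theorem 3.1 applies, with common constants and with limit $u^*$, to all $u_0$ with boundary values $g$ that satisfy $\|u_0\|_{2,p}\le M_1$ and $\|u_0-u^*\|_1\le\varepsilon$.*

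*Proof.* (a) The map $a(x,\cdot)$ is strongly monotone on the ball of radius $\delta$ about $\nabla u_0(x)$. Subtract the equations of two solutions and test with their difference.

(b) By (2.2), $\|\nabla(u_0-u^*)\|_\infty$ is small when $\varepsilon$ is small. So the ellipticity hypothesis holds with a fixed $\nu$. Equation (3.5) for $n=0$ and Lemma 2.4 give $\|u_1-u^*\|_*\le C\|\nabla(u_0-u^*)\|_\infty^2$. Hence (3.1) holds, and (a) identifies the limit. □

**Remark 3.3.** (a) Every Yosida approximation of $\beta$ satisfies (H3) with the same $m$. The constants are therefore uniform in the penalty parameter, provided that the penalty term is kept in $T$.

(b) If $\beta=0$, the multipliers disappear from (3.5). The field on its right side is $O(\|\nabla e_n\|_\infty^2)$ and is bounded in $C^\alpha$. The Schauder estimate [8, Theorem 8.33] with a small Hölder exponent gives
$$\|\nabla e_{n+1}\|_\infty\le C_\varepsilon\|\nabla e_n\|_\infty^{2-\varepsilon}\quad\text{for every }\varepsilon\in(0,1).$$
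So the loss of order exhibited below is caused by $T$.

## 4. Exactness of the order

In this section $\beta$ is the normal cone map of $[0,\infty)$, and $B$ is the unit ball. Put
$$\ell(r)=\frac12+\int_1^{1/r}t^{1-N}dt .$$
For $N=2$, $\ell(r)=\frac12+\log(1/r)$. For $N\ge3$, $\ell(r)$ has a finite positive limit as $r\to0$.

Both examples use the same mechanism, which is simplest for $C^{1,1}$ data. The solution touches the obstacle at one point. An iterate with a contact set of radius $r$ has a linearization error of size $r^2$ on that scale. This lowers the next iterate by about $r^3$ and creates a contact set of radius about $r^{3/2}$.

**Theorem 4.1.** *Let $N\ge2$, $0<\gamma\le1$, $\Omega=B$, and*
$$a(\xi)=(1+|\xi|)\xi,\qquad\psi=0,\qquad f=-(N-1+\gamma)|x|^{\gamma-1}.$$
*For a suitable constant $g>0$, problem (1.3) has a solution $u^*$ with the following property. For every finite $p>N$ with $1-N/p<\gamma$, there are starting points in $W^{2,\infty}$, arbitrarily near $u^*$ in $W^{2,p}$, from which (2.1) converges to $u^*$ with order exactly*
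$$q_\gamma=\frac{1+2\gamma}{1+\gamma}.$$

Letting $\gamma$ decrease to $1-N/p$ shows that $q(p)$ cannot be increased in Theorem 3.1. For $\gamma=1$, the data $f,g,\psi$ are constant and the order is $3/2$.

*Proof.* Write $t=|x|$, and define $b^*(t)\ge0$ by $b^*+(b^*)^2=t^\gamma$. Then $t^\gamma/2\le b^*\le t^\gamma$ on $[0,1]$. The function $u^*=\int_0^{t}b^*$ solves (1.3) with $\lambda^*=0$ and $g=\int_0^1b^*$.

For $0<r<1$, put $\phi_r(t)=\min\{t^\gamma,\ r^{\gamma+N-1}t^{1-N}\}$. Then
$$0\le\phi_r\le r^\gamma,\qquad \int_0^1\phi_r\asymp r^{1+\gamma}\ell(r),\qquad \int_0^1\phi_r^2\le2r^{1+2\gamma}.$$
For small $r_0$, define $b_0\ge0$ by $b_0+b_0^2=t^\gamma-\phi_{r_0}$, and let $u_0=g-\int_t^1b_0$. We have $|\phi_r'|\le Ct^{\gamma-1}$, so dominated convergence gives $u_0\to u^*$ in $W^{2,p}$ as $r_0\to0$. Thus Proposition 3.2(b) applies.

We show by induction that $u_n$ is radial, with a Lipschitz radial derivative $b_n\ge0$ such that
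$$b_n=0\ \text{on }[0,r_n],\qquad|\sigma_n|\le r_n^\gamma,\qquad\int_0^1\sigma_n^2\le3r_n^{1+2\gamma}, \tag{4.1}$$
where $\sigma_n=b_n-b^*$ and $0<r_n\le r_0$. This holds for $n=0$, since $|\sigma_0|\le\phi_{r_0}$.

Assume (4.1). Then $1\le1+2b_n\le5$ and $\int_0^1\sigma_n^2\ge\int_0^{r_n}(b^*)^2\ge r_n^{1+2\gamma}/12$. If $r_0$ is small, there is therefore $r_{n+1}\in(0,r_n)$ with
$$\int_0^1\frac{\sigma_n^2-\phi_{r_{n+1}}}{1+2b_n}\,dt=0,\qquad r_{n+1}^{1+\gamma}\ell(r_{n+1})\asymp r_n^{1+2\gamma}. \tag{4.2}$$
Define $b_{n+1}\ge0$ by
$$(1+2b_n)b_{n+1}-b_n^2=t^\gamma-\phi_{r_{n+1}}. \tag{4.3}$$
It vanishes on $[0,r_{n+1}]$, and
$$(1+2b_n)\sigma_{n+1}=\sigma_n^2-\phi_{r_{n+1}}. \tag{4.4}$$
By (4.2) and (4.4), the nonnegative function $\int_0^tb_{n+1}$ has boundary value $g$. The left side of (4.3) is its linearized radial flux. The corresponding multiplier is $f\le0$ for $t<r_{n+1}$, where the function vanishes, and is zero elsewhere. So this function is $u_{n+1}$.

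By (4.2), $\log r_{n+1}/\log r_n$ tends to $q_\gamma$ uniformly as $r_n\to0$. Note that $q_\gamma<2$ and $(1+2\gamma)q_\gamma<1+4\gamma$. For small $r_0$, equation (4.4) therefore gives
$$|\sigma_{n+1}|\le\max\{r_n^{2\gamma},r_{n+1}^\gamma\}=r_{n+1}^\gamma,\qquad\int_0^1\sigma_{n+1}^2\le3r_n^{1+4\gamma}+2r_{n+1}^{1+2\gamma}\le3r_{n+1}^{1+2\gamma}.$$
This completes the induction. Finally, $r_n^\gamma/2\le\|\nabla e_n\|_\infty\le r_n^\gamma$, so the order is $q_\gamma$. □

The flux in Theorem 4.1 is only of class $C^{1,1}$. For an analytic flux we use an asymmetric contact set. Let $S$ be the unit sphere, and put
$$Q(\xi)=\tfrac12|\xi|^2\mathbf e_1+\xi_1\xi .$$

**Lemma 4.2.** *For all small $\tau>0$ there are functions $\Theta,U\in C^{1,1}(\mathbb R^N)$ with the following properties.*

*(a) $\Theta$ is convex, homogeneous of degree two and smooth away from $0$, and $\Theta\ge|y|^2/4$.*

*(b) $U\ge-\Theta$, $U$ is superharmonic, and $U$ is harmonic where $U>-\Theta$.*

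*(c) For $|y|\ge2$, $U$ equals $\Psi(y):=-\ell(1/|y|)+\tau y_1|y|^{-N}$.*

*(d) $\displaystyle\kappa:=-\frac1{|S|}\int_{\mathbb R^N}|y|^{-N}y\cdot Q(\nabla U)\,dy>0$.*

*Proof.* Write $y=t\omega$ with $\omega\in S$. The function $\Psi$ is harmonic for $y\ne0$. For $k(t)=-t^{-2}\Psi(t\omega)$ we have
$$t^3k'(t)=-2\ell(1/t)+t^{2-N}+(N+1)\tau\omega_1t^{1-N}.$$
For small $|\tau|$, the right side has a negative derivative on $[\frac12,\infty)$. For $\tau=0$ it vanishes at $t=1$. So $k$ attains its maximum over $[\frac12,\infty)$ at a unique point $R(\omega)$. This point depends smoothly on $(\tau,\omega)$ and equals $1$ for $\tau=0$. Define
$$\Theta(t\omega)=t^2k(R(\omega)),\qquad U=\begin{cases}-\Theta,&t\le R(\omega),\\ \Psi,&t>R(\omega).\end{cases}$$
For $\tau=0$ we get $\Theta=|y|^2/2$, so (a) holds for small $\tau$. The function $\Psi+\Theta=t^2(k(R)-k(t))$ is positive for $t>R$, and it vanishes with its gradient at $t=R$. This gives $U\in C^{1,1}$, (b) and (c).

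For (d), write
$$\kappa(\tau)=-\frac1{|S|}\int_0^\infty\!\!\int_S\Big(\tfrac12\omega_1|\nabla U|^2+\partial_1U\,\partial_tU\Big)d\omega\,dt .$$
At $\tau=0$ we have $\nabla U=-\phi(t)\omega$ and $\partial_\tau U=\omega_1\chi(t)$, where
$$\phi=\min\{t,t^{1-N}\},\qquad\chi=\min\{t^2,t^{1-N}\}.$$
The integrand is then odd in $\omega$, so $\kappa(0)=0$.

The two expressions for $\nabla U$ agree on the interface $t=R(\omega)$, which moves smoothly with $\tau$. Hence the difference quotients of $\nabla U$ in $\tau$ are bounded by $C\phi(t)$, and we may differentiate under the integral. At $\tau=0$ the derivative of the integrand is $-\phi\,[3\omega_1^2\chi'+(1-\omega_1^2)\chi/t]$. Thus
$$\kappa'(0)=\frac1N\int_0^\infty\phi\Big(3\chi'+(N-1)\frac\chi t\Big)dt=\frac1N\Big(\frac{N+5}3-1\Big)=\frac{N+2}{3N}>0. \qquad □$$

**Theorem 4.3.** *Let $N\ge2$, $a(\xi)=\xi/\sqrt{1+|\xi|^2}$, $f=0$ and $g(x)=x_1$. There are an ellipsoid $\Omega$ and a concave obstacle $\psi\in C^{1,1}(\overline\Omega)$, smooth except at one point, for which $u^*=x_1$ solves (1.3) and the following holds.*

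*For every finite $p$ there are starting points $u_0\ge\psi$ in $W^{2,\infty}$, arbitrarily near $u^*$ in $W^{2,p}$, such that $t_n=\|\nabla(u_n-u^*)\|_\infty$ tends to zero and, for some $c>0$,*
$$t_{n+1}\sim c\,t_n^{3/2}\quad(N\ge3),\qquad t_{n+1}\sim c\,t_n^{3/2}|\log t_n|^{-1/2}\quad(N=2).$$
*In particular, the order is exactly $3/2$.*

*Proof.* *Step 1: normalization.* Put $y=(2x_1,\sqrt2x_2,\dots,\sqrt2x_N)$ and $u=x_1+v(y)$. Let $\Omega$ correspond to $y\in B$, and take $\psi=x_1-\Theta(y)$, with a fixed $\tau>0$ from Lemma 4.2.

With $\xi=\nabla_yv$, the area integrand is $\sqrt2$ times
$$\mathcal E(\xi)=\sqrt{(1+\xi_1)^2+|\xi|^2}=1+\xi_1+\tfrac12|\xi|^2-\tfrac12\xi_1|\xi|^2+O(|\xi|^4).$$
A Newton step minimizes the quadratic Taylor model of the energy over the admissible set, so it commutes with this substitution. We may therefore work in $B$, with obstacle $-\Theta$, zero boundary values, solution $0$, and flux
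$$a(\xi)=\nabla\mathcal E(\xi)-\mathbf e_1=\xi-Q(\xi)+O(|\xi|^3).$$

For small $r$ define
$$U_r(y)=r^2U(y/r),\qquad h_r(y)=-r^2\ell(r)+\tau r^{N+1}y_1,\qquad V_r=U_r-h_r .$$
By Lemma 4.2, $V_r$ vanishes on $\partial B$ and solves the obstacle problem for the Laplacian with obstacle $-\Theta-h_r$. Since $h_r<0$, we have $V_r\ge-\Theta$. Moreover,
$$|\nabla U_r|\le C\min\{r,r^2/|y|\},\qquad\|V_r\|_*\le Cr^2\ell(r)^{1/2}. \tag{4.5}$$
The functions $V_r$ are bounded in $W^{2,\infty}$ and tend to $0$ in every $W^{2,p}$ with $p<\infty$.

Fix $p=26N$, so that $\theta>0.49$, and start from $v_0=V_{r_0}$. By Proposition 3.2(b), for small $r_0$ the iterates satisfy (3.2) and (3.3) with constants independent of $r_0$. We shall find radii $r_n$ such that $(v,r)=(v_n,r_n)$ satisfies
$$\|\nabla(v-U_r)\|_\infty\le r^{1.1},\qquad\|v\|_*\le r^{1.99}. \tag{4.6}$$
This is true for $n=0$. Assume (4.6) with $r\le r_0$, and let $v_+$ be the next iterate. All constants below are independent of $n$ and $r_0$.

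*Step 2: the linearization error.* We have $\|\nabla v\|_\infty\le Cr$. By (3.3), (2.2) and (2.3),
$$\|v_+\|_*\le Cr^{2.99},\qquad\|\nabla v_+\|_\infty\le Cr^{1.4},\qquad P(v)\le Cr^{2.99},\qquad P(v_+)\le Cr^{4.39}. \tag{4.7}$$
The Newton equation is $-\Delta v_++\lambda=\operatorname{div}G$, where
$$G=a(\nabla v)+a'(\nabla v)\nabla(v_+-v)-\nabla v_+=Q(\nabla v)+O\big(|\nabla v|^3+|\nabla v||\nabla v_+|\big).$$
Let $w\in H_0^1(B)$ solve $-\Delta w=\operatorname{div}G$. The field $G$ is bounded in $W^{1,p}$, so $w$ is bounded in $W^{2,p}$.

Since $\|G\|_\infty\le Cr^2$, interpolation gives $\|G\|_{C^{\alpha/20}}\le Cr^{1.9}$. Apply the Schauder estimate, and also the bound $|\nabla_y\Gamma(x,y)|\le C|x-y|^{1-N}$ for the Green function of the ball together with (4.7). We obtain
$$\|\nabla w\|_\infty\le Cr^{1.9},\qquad\|w\|_\infty\le Cr^{2.99}. \tag{4.8}$$

At the center of the ball, Green's formula gives
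$$w(0)=\frac1{|S|}\int_B|y|^{-N}y\cdot G\,dy .$$
Replacing $G$ by $Q(\nabla v)$ changes the integral by at most
$$C\big(rP(v)+\sqrt{P(v)P(v_+)}\big)\le Cr^{3.6}.$$
Next, replace $\nabla v$ by $\nabla U_r$ and $B$ by $\mathbb R^N$, splitting the integral at $|y|=r^{0.95}$.

- By (4.6), the inner part changes by at most $Cr\cdot r^{1.1}\cdot r^{0.95}=Cr^{3.05}$.
- By (2.3), (4.5) and (4.6), both outer parts are at most $Cr^{3.98-0.95}=Cr^{3.03}$.

Scaling and Lemma 4.2(d) now give
$$w(0)=-\kappa r^3+O(r^{3.03}).$$
The function $r^2\ell(r)$ is increasing near $0$, so we can define $r_+$ by
$$r_+^2\ell(r_+)=-w(0)=\kappa r^3\big(1+O(r^{0.03})\big). \tag{4.9}$$
For small $r$ we have $r^{1.501}\le r_+\le Cr^{1.5}<r$.

*Step 3: the new contact set.* The functions $z=v_+-w$ and $V_{r_+}$ vanish on $\partial B$. They solve obstacle problems for the Laplacian, with obstacles
$$\psi_1=-\Theta-w,\qquad\psi_2=-\Theta-h_{r_+},$$
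respectively. Both functions are superharmonic, hence nonnegative.

Let $\varepsilon=\|\psi_1^+-\psi_2^+\|_\infty$. Then $V_{r_+}+\varepsilon\ge\psi_1$, so $z$ is harmonic on the set $\{z>V_{r_+}+\varepsilon\}$. By the maximum principle this set is empty. The symmetric argument gives $\|z-V_{r_+}\|_\infty\le\varepsilon$.

By (4.8) and Lemma 4.2(a), both obstacles are negative for $|y|>Cr^{1.495}$. They agree at $0$ by (4.9), and the gradient of their difference is at most $Cr^{1.9}$. Hence $\varepsilon\le Cr^{3.395}$. Since $z-V_{r_+}$ is bounded in $W^{2,p}$, (2.2) gives
$$\|\nabla(z-V_{r_+})\|_\infty\le Cr^{1.66}.$$
Now $v_+-U_{r_+}=w+(z-V_{r_+})-h_{r_+}$. For small $r_0$, we conclude that
$$\|\nabla(v_+-U_{r_+})\|_\infty\le Cr^{1.66}\le r_+^{1.1},\qquad\|v_+\|_*\le Cr^{2.99}\le r_+^{1.99}.$$
Here we used $1.501\cdot1.1<1.66$ and $1.501\cdot1.99<2.99$. So (4.6) holds for $(v_+,r_+)$, which completes the induction.

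By (4.6) and scaling, $t_n/r_n$ tends to a positive constant. By (4.9), $r_{n+1}^2\ell(r_{n+1})\sim\kappa r_n^3$. The stated asymptotics follow. □

**Remark 4.4.** (a) The sequences in Theorems 4.1 and 4.3 have order less than two already in $L^1$. So they converge quadratically in no norm that dominates the $L^1$ norm.

(b) Our results concern exact Newton steps in function space, and the constants in Theorem 3.1 are not explicit. In both examples the solution touches the obstacle at an isolated point. We have not determined whether order two is recovered when the free boundary is regular and strict complementarity holds, or when $a$ and all the data are smooth.
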